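# Exact Logarithmic Rates for Dimension-Aware Fractional-Order Stochastic Gradient Descent under Skewed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2SEDFOSGD method sets the order of fractional stochastic gradient descent from the two-scale effective dimension (2SED), divided by its largest observed value. With step sizes $\mu_0t^{-\rho}$, its squared gradient has been claimed to decay like $T^{-(1-\rho)}$. We show that this fails for the moving-average Fisher matrix used in that analysis, and we find the true rates. Our setting is a smooth non-convex objective with bounded gradient, linear growth and non-degenerate critical points, under additive i.i.d. noise. For power-law tails of index $p>1/\rho$, $(\log t)\nabla f(\theta_t)$ converges almost surely to an explicit vector that depends on neither the objective nor the step sizes. For scalar centered Pareto noise, at all but one value of the method's offset, this limit is nonzero and the fluctuations are Gumbel. For centered exponential noise, we give one problem on which no fixed tuning makes the expected squared gradient decay faster than $(\log\log T)^{-4}$. Bounded noise can prevent convergence altogether. Delaying the order by one iteration restores the claimed rate under bounded variance, and no rule for the order improves its worst-case exponent.

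## I. Introduction

Stochastic optimizers often adjust their steps using statistics of the gradients they observe. Fractional-order stochastic gradient descent (FOSGD) multiplies each gradient by a power of the previous displacement, with the power determined by an order $\alpha$ [4]. Since this order is hard to choose, Partohaghighi, Marcia and Chen [1], [2] adapt it through the two-scale effective dimension (2SED) of [3]. For smooth non-convex objectives with bounded gradient and bounded noise variance, Theorem 3 of [1] asserts that the resulting method, 2SEDFOSGD, satisfies
$$\min_{1\le s\le T}\mathbb E\|\nabla f(\theta_s)\|^2=O(T^{-(1-\rho)}),\qquad \tfrac12<\rho<1. \tag{1}$$

However, the Fisher estimate in that analysis contains the current stochastic gradient, so the step size is correlated with the noise. Such correlation is known to harm other methods. Reddi, Kale and Kumar [5] showed that Adam can fail to converge, and Dereich and Jentzen [6] identified the vector field that it follows. On quadratics with two-point data, Adam is consistent for all batch sizes exactly when the data are symmetric [7]. A persistent bias was recently exhibited for a variant of AMSGrad [8]. General upper bounds on the limiting error of biased gradient methods appear in [9].

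These failures involve a bias that stays fixed. 2SEDFOSGD behaves differently, because it divides a log-determinant by its own running maximum. Under unbounded noise, each new record reduces the bias. The gradient therefore tends to zero, but at a speed governed by the logarithm of the largest noise sample so far.

We determine this speed, including its constant, for additive i.i.d. noise with a finite moment of order above $1/\rho$. The objective is smooth, with bounded gradient and linear growth. Last-iterate rates also require non-degenerate critical points. The main theorem allows any dimension and any number of layers. In one dimension, with offset $\delta\le1/2$, our results read as follows, where $A>0$ is an explicit noise-dependent constant.

| Noise | Almost sure behavior |
|---|---|
| Unbounded and symmetric | $T^{-1}\sum_{t\le T}f'(\theta_t)^2=o(T^{-(1-\rho)})$ |
| Centered Pareto of index $p>1/\rho$ | $f'(\theta_t)\sim pA/\log t$ |
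| Centered exponential | $f'(\theta_t)\sim A/\log\log t$ |
| A suitable two-point law, if $f'$ stays away from $0$ at infinity | $\liminf\lvert f'(\theta_t)\rvert>0$ |

Among the three skewed laws, lighter tails give worse convergence. The last row is analogous to [5], [7], [8]. To our knowledge, the two middle rows and the accompanying Gumbel law have no counterpart in earlier work on adaptive methods.

Section II defines the online 2SED, and Section III states the algorithm and locates its bias. Section IV contains the convergence analysis. Section V applies it to particular noise laws and gives the lower bound for every tuning. Section VI concludes.

## II. The Online Two-Scale Effective Dimension

### A. Basic Definitions

The parameter $\theta=(\theta^1,\dots,\theta^J)\in\mathbb R^d$ has layers of dimensions $d_1,\dots,d_J$. We write $g_t$ for the stochastic gradient at $\theta_t$.

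**Definition 1 (Moving-Average Fisher Matrix [1, proof of Lemma 1]).** For $\gamma\in(0,1)$ and $w=\sqrt{1-\gamma}$, let
$$F_t^j=\gamma\sum_{k=0}^{t-1}w^{2k}g_{t-k}^j(g_{t-k}^j)^\top .$$

**Definition 2 (Rescaled 2SED).** Given the 2SED parameters $\zeta\in[0,1)$, $\varepsilon\in(0,1)$ and $\xi>0$, put $c=\varepsilon^{-\xi}$ and $\chi=\zeta\log c/(1-\zeta)$. Define
$$e_t^j=\chi d_j+\log\det\big(I+c(F_t^j)^{1/2}\big),\qquad D_t=\max_{s\le t,\ j\le J}e_s^j,\qquad D_0=0.$$

This is the 2SED multiplied by $\log c/(1-\zeta)$. The algorithm uses only $e_t^j/D_t$, so the factor cancels. We set $0/0=0$.

### B. Scope of the Model

The general definition of 2SED involves averages over parameter space. The convergence analysis of [1] estimates the Fisher matrix by Definition 1, and we study the algorithm run with that estimate. Multiplying it by a fixed constant only changes $c$, and our proofs allow all $c>0$ and $\chi\ge0$.

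If the 2SED is instead computed from a population Fisher matrix or an independent sample, Proposition 7 applies. Normalization by the current trace is not treated here.

## III. The Fractional Update and Its Bias

### A. The 2SEDFOSGD Algorithm

Fix $0<\beta<\alpha_0\le1$, $\delta>0$, and $\mu_t=\mu_0t^{-\rho}$ with $\mu_0>0$ and $1/2<\rho<1$. A *tuning* is a choice of these constants and those of Section II. Let
$$H(\alpha,s)=\frac{(s+\delta)^{1-\alpha}}{\Gamma(2-\alpha)}.$$

**Algorithm 1 (2SEDFOSGD [1]).** Start from deterministic points $\theta_0,\theta_1$. For $t=1,2,\dots$:

1. Draw $g_t$ and compute $e_t^j$ and $D_t$.
2. Set $\alpha_t^j=\alpha_0-\beta e_t^j/D_t$.
3. Set $\theta_{t+1}^j=\theta_t^j-\mu_tH\big(\alpha_t^j,\|\theta_t^j-\theta_{t-1}^j\|\big)\,g_t^j$.

### B. The Source of the Bias

The descent lemma of [1] takes the effective step size outside a conditional expectation over $g_t$. This is not valid, because $\alpha_t^j$ depends on $g_t$. To measure the dependence, define
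$$h(u)=H(\alpha_0-\beta\min\{u,1\},0),\qquad h_0=h(0),\qquad \lambda=\log\delta-\psi(2-\alpha_0),$$
where $\psi=\Gamma'/\Gamma$. The function $h$ is positive, bounded and Lipschitz on $[0,\infty)$. Differentiating $\log h$ gives, uniformly for $u\ge0$,
$$\frac{h(u)}{h_0}=1+\beta\lambda u+h_2u^2+O(u^3),\qquad h_2=\frac{\beta^2}{2}\big(\lambda^2-\psi'(2-\alpha_0)\big). \tag{2}$$
Exactly one offset $\delta$ cancels the linear term. Since $\psi'>0$, the quadratic term then survives.

## IV. Exact Convergence Analysis for Non-Convex Objectives

Throughout, $C$ denotes a deterministic constant that may change between occurrences. Constants implicit in $O(\cdot)$ along a trajectory may be random.

### A. Assumptions and Definitions

*a) Objective.* The gradient of $f$ is $L$-Lipschitz and $\|\nabla f\|\le G$, with $G>0$. We say that $f$ has *linear growth* if $f(\theta)\ge c_f\|\theta\|-C$ for some $c_f>0$. We call $f$ *Morse* if it is $C^2$ and its Hessian is invertible at every critical point. These two properties are assumed only where stated.

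*b) Noise.* We have $g_t=y_t+Z_t$, where $y_t=\nabla f(\theta_t)$ and the $Z_t$ are independent copies of a vector $Z$ satisfying
$$\mathbb EZ=0,\qquad \mathbb E\|Z\|^q<\infty\quad\text{for some }q\in(1/\rho,2].$$
The noise is *unbounded* if its support is unbounded. It has *tail index* $p$ if $\log\mathbb P(\|Z\|>r)/\log r\to-p$ as $r\to\infty$.

*c) Mean Field.* Extend $(Z_t)$ to an i.i.d. sequence indexed by $\mathbb Z$. For a sequence $z=(z_k)_{k\ge0}$ in $\mathbb R^{d_j}$ with $|z|_w=\sum_kw^k\|z_k\|<\infty$, put
$$\ell(z)=\log\det\Big(I+c\Big(\gamma\sum_kw^{2k}z_kz_k^\top\Big)^{1/2}\Big).$$
Given $\bar x>0$, let $\mathcal A=\{(y,x):\|y\|\le G,\ 0\le x\le\bar x\}$. For $a=(y,x)\in\mathcal A$, define
$$\hat e_t^j(y)=\chi d_j+\ell\big((y^j+Z_{t-k}^j)_{k\ge0}\big),$$
$$\Phi_t^j(a)=h\big(x\hat e_t^j(y)\big)(y^j+Z_t^j),\qquad M(a)=\mathbb E\Phi_0(a).$$
Thus $M$ is the mean update when the gradient is frozen at $y$ and $1/D_t$ is frozen at $x$. This construction follows the Adam vector field of [6], with the additional variable $x$.

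*d) Rate Constants.* Let $b_k^j(y)=\mathbb E[\hat e_0^j(y)^k(y^j+Z_0^j)]$ and $b_k=b_k(0)$. In particular,
$$b_1^j=\mathbb E\big[Z_0^j\,\ell(Z_0^j,Z_{-1}^j,\dots)\big].$$
Define
$$(\nu,A)=\begin{cases}(1,\ -\beta\lambda b_1),&\lambda\ne0,\\[2pt] \big(2,\ \tfrac12\beta^2\psi'(2-\alpha_0)\,b_2\big),&\lambda=0.\end{cases} \tag{3}$$
These constants do not depend on $f$, $\mu_0$, $\rho$ or the starting points.

### B. Supporting Lemmas

**Lemma 1 (Regularity of the 2SED).**

(i) $|\ell(z)-\ell(z')|\le cd\,|z-z'|_w$.

(ii) $\log(1+c\sqrt\gamma\|z_0\|)\le\ell(z)\le\min\big\{d\log(1+c|z|_w),\ \sum_k\log(1+cw^k\|z_k\|)\big\}$.

(iii) If $z_0=rU$ with $U\neq0$ and the other terms are fixed, then $\ell$ is a strictly increasing function of $|r|$.

*Proof.* We have $\ell(z)=\sum_i\log(1+c\sigma_i)$, where the $\sigma_i$ are the singular values of the matrix with columns $\sqrt\gamma w^kz_k$. Each singular value is 1-Lipschitz in operator norm, which gives (i). The largest one lies between $\sqrt\gamma\|z_0\|$ and $|z|_w$, which gives the first two bounds in (ii).

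For the last bound, (i) lets us assume that only finitely many columns are nonzero. Let $K$ be their Gram matrix and $\phi(r)=\log(1+c\sqrt r)$. Since $\phi$ is concave and $\phi(0)=0$, Jensen's inequality gives $\ell(z)=\operatorname{tr}\phi(K)\le\sum_k\phi(K_{kk})$.

In (iii), increasing $|r|$ adds a nonzero positive semidefinite matrix under the square root. No eigenvalue decreases and at least one increases. ∎

Put
$$X_t=1+G+\|Z_t\|,\qquad S_t=\sum_{k\ge0}w^kX_{t-k},\qquad \Lambda_t=1+\log S_t.$$
The sequence $S_t$ is stationary and has a finite $q$-th moment. Also $1\le X_t\le S_t$ and $S_{t-1}\le S_t/w$. In particular, $\mathbb E[X_0\Lambda_0^k]<\infty$ for all $k$.

By Lemma 1, $\hat e_t^j(y)$ is $C$-Lipschitz in $y$ and at most $C\Lambda_t$. Hence, on $\mathcal A$,
$$\|\Phi_t(a)\|\le CX_t,\qquad \|\Phi_t(a)-\Phi_t(a')\|\le CX_t\Lambda_t\|a-a'\|. \tag{4}$$
The same bounds show that $M$ and the functions $b_k(\cdot)$ are Lipschitz.

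**Lemma 2 (Zero of the Mean Field).** There is $x_0\in(0,1]$ such that, for $0\le x\le x_0$, the map $M(\cdot,x)$ has a unique zero $v(x)$ in the ball $\|y\|\le G$. The function $v$ is Lipschitz, and
$$\|M(y,x)-h_0(y-v(x))\|\le Cx\|y-v(x)\|, \tag{5}$$
$$v(x)=Ax^\nu+O(x^{\nu+1}). \tag{6}$$
If $Z$ and $-Z$ have the same law, then $v\equiv0$.

*Proof.* Take $\bar x=1$ and let $R(y,x)=M(y,x)-h_0y$, so that
$$R^j(y,x)=\mathbb E\big[\big(h(x\hat e_0^j(y))-h_0\big)(y^j+Z_0^j)\big].$$
The first factor is at most $Cx\Lambda_0$ in absolute value and is $Cx$-Lipschitz in $y$. Thus $\|R\|\le Cx$, and $R$ is $Cx$-Lipschitz in $y$. It is $C$-Lipschitz in $x$ by (4).

For small $x$, the map $-R(\cdot,x)/h_0$ therefore sends the ball into itself and contracts distances by a factor of at most $1/2$. Its fixed point $v(x)$ is Lipschitz in $x$, with $v(0)=0$. The left side of (5) equals $\|R(y,x)-R(v(x),x)\|$, which proves (5).

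Substituting (2) into $M(v(x),x)=0$ gives
$$v(x)=-\beta\lambda x\,b_1(v(x))-h_2x^2b_2(v(x))+O(x^3). \tag{7}$$
Since $v(x)=O(x)$, this implies (6).

Finally, replacing $Z_0$ by $-Z_0$ leaves $\hat e_0^j(0)$ unchanged. For symmetric noise this gives $M(0,x)=0$. ∎

Call a centered real random variable $W$ *right-skewed* if the function $r\mapsto\mathbb E[W;|W|>r]$ is nonnegative on $[0,\infty)$ and not identically zero.

For example, let $W=Y-\mathbb EY$, where $Y$ has a positive non-increasing density on $(0,\infty)$. The function starts at zero, is non-decreasing up to $r=\mathbb EY$, and is positive afterwards. Centered exponential and centered Pareto variables are therefore right-skewed.

**Lemma 3 (Non-Vanishing Bias).**

(i) Suppose that, for some layer, $Z^j=WU$, where $W$ is right-skewed, $U$ is independent of $W$, and $\langle U,u\rangle>0$ almost surely for a fixed vector $u$. Then $A\ne0$ for every tuning.

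(ii) Suppose that $d=1$ and $Z$ is not symmetric. For each $\gamma$, the set of $c$ for which $b_1=0$ has no accumulation point in $(0,\infty)$.

The form in (i) is that of a residual times a feature vector with an intercept. For $d=1$ one can take $U=1$.

*Proof.* (i) Write $Z_0^j=WU$ and condition on $U$ and $(Z_s)_{s<0}$. By Lemma 1, $\hat e_0^j(0)^k=\phi(|W|)$ for a continuous, strictly increasing $\phi$. Fubini's theorem and $\mathbb EW=0$ give
$$\mathbb E[W\phi(|W|)]=\int_0^\infty\mathbb E[W;|W|>r]\,d\phi(r).$$
The integrand is nonnegative and, by right-continuity, positive on an interval. So the integral is positive. Multiplying by $\langle U,u\rangle$ and averaging gives $\langle b_k^j,u\rangle>0$ for $k=1,2$.

(ii) Let $F=\gamma\sum_{k\ge0}w^{2k}Z_{-k}^2$. The function $B(c)=\mathbb E[Z_0\log(1+c\sqrt F)]$ is holomorphic for $\operatorname{Re}c>0$. If its zeros accumulate there, it vanishes identically, and
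$$0=-cB'(c)=\mathbb E\big[Z_0/(1+c\sqrt F)\big]\qquad(c>0).$$
By uniqueness of the Stieltjes transform, the finite signed measure $\mathbb E[Z_0;\sqrt F\in\cdot\,]$ is zero. By independence, for all $s>0$,
$$0=\mathbb E[Z_0\exp(-sF)]=\mathbb E[Z_0\exp(-s\gamma Z_0^2)]\ \mathbb E\exp\big(-s(F-\gamma Z_0^2)\big).$$
The last factor is positive. Uniqueness of the Laplace transform gives $\mathbb E[Z_0;|Z_0|\in\cdot\,]=0$. This says that $r\,\mathbb P(Z\in dr)=r\,\mathbb P(-Z\in dr)$ on $(0,\infty)$, so $Z$ is symmetric. ∎

**Lemma 4 (Growth of the Record).** For unbounded noise, the following hold almost surely.

(i) $D_t\to\infty$ and $D_t=O(\log t)$.

(ii) If $Z$ has tail index $p$, then $D_t\sim(\log t)/p$.

(iii) If $d=1$, then $D_t=\log\max_{s\le t}|Z_s|+O(1)$.

*Proof.* Put $Z_t^*=\max_{s\le t}\|Z_s\|$, which tends to infinity. At each time, some layer has $\|g_s^j\|\ge(\|Z_s\|-G)/\sqrt J$. Lemma 1(ii) thus gives $D_t\ge\log Z_t^*-O(1)$. For $d=1$ we also have $\sqrt{F_s}\le G+Z_t^*$ for $s\le t$, which proves (iii).

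In general, $e_t^j\le\chi d+\log\Pi_t$, where $\Pi_t=\prod_{k\ge0}(1+cw^kX_{t-k})$. If $r\ge1$ and $\mathbb E\|Z\|^r<\infty$, independence gives
$$\|\Pi_t\|_{L^r}\le\prod_k\big(1+cw^k\|X_0\|_{L^r}\big)<\infty.$$
By stationarity, $\sum_t\mathbb P(\Pi_t^r>t)<\infty$. Hence $\limsup D_t/\log t\le1/r$. Taking $r=q$ completes (i), and letting $r\uparrow p$ gives the upper bound in (ii).

For $r>p$, the probabilities $\mathbb P(Z_t^*\le t^{1/r})\le\exp(-t^{1-p/r+o(1)})$ are summable. The Borel–Cantelli lemma gives the lower bound in (ii). ∎

The next lemma replaces the algorithm by its mean field. It uses the Poisson-equation method of stochastic approximation [10]. The record may jump, but $1/D_t$ is monotone, so its increments are summable.

**Lemma 5 (Averaging).** Suppose that $\lim_tD_t>1/\bar x$ almost surely. Put
$$x_t=\min\{\bar x,1/D_{t-1}\},\qquad a_t=(y_t,x_t),$$
$$s_t=\|\theta_t-\theta_{t-1}\|,\qquad n_t=\theta_{t+1}-\theta_t+\mu_tM(a_t).$$
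Fix $\kappa>0$ with $q(\rho-2\kappa)>1$, and a Lipschitz map $\pi:\mathcal A\to\mathbb R^d$. Almost surely,
$$\sum_ts_t^2<\infty,\qquad \sum_{i\ge t}n_i=O(t^{-\kappa}),\qquad \sum_t\langle\pi(a_t),n_t\rangle\ \text{converges}.$$

*Proof.* Call a sequence $(u_t)$ *small* if $\sum t^{4\kappa}\|u_t\|^2<\infty$, and *negligible* if $\sum t^\kappa\|u_t\|<\infty$. Put $\Delta_t=x_t-x_{t+1}$, which is nonnegative and summable. A small sequence is $O(t^{-2\kappa})$. Together with Cauchy–Schwarz, this shows that
$$(\log t)^2\|u_t\|\big(\|u_t'\|+\Delta_t+1/t\big)\ \text{ is negligible whenever }u,u'\text{ are small}. \tag{8}$$

*Step 1: the displacements.* Let $\tau_t=\mu_tS_t$. Since $\mathbb E\sum(t^{2\kappa}\tau_t)^q<\infty$ and $q\le2$, the sequence $\tau_t$ is almost surely small. In particular, $\tau_t\to0$ and $\Lambda_t=O(\log t)$.

The bound $H(\alpha,s)\le C(1+s)$ gives $s_{t+1}\le C\tau_t(1+s_t)$. Hence $s_t$ is bounded, and then $s_{t+1}=O(\tau_t)$ is small.

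*Step 2: freezing the parameters.* Lemma 1(i) and smoothness give
$$|e_t^j-\hat e_t^j(y_t)|\le C\sum_{k=1}^{t-1}w^k\|y_{t-k}-y_t\|+Cw^tS_0\le CB_t,$$
where $B_t=\sum_{i=0}^{t-1}w^is_{t-i}+w^tS_0$. This sequence is small, by Young's convolution inequality and the bound $t\le(1+i)(t-i)$.

For large $t$ we have $x_{t+1}=1/D_t$, so $H(\alpha_t^j,0)=h(x_{t+1}e_t^j)$. Also $|H(\alpha,s)-H(\alpha,0)|\le Cs$, because $\delta>0$. Consequently,
$$\|\theta_{t+1}-\theta_t+\mu_t\Phi_t(a_t)\|\le C\tau_t(s_t+B_t+\Lambda_t\Delta_t), \tag{9}$$
which is negligible by (8).

*Step 3: the Poisson equation.* Let $\mathbb E_{t-1}$ denote integration over $Z_t,Z_{t+1},\dots$, and define
$$P_t(a)=\sum_{k\ge0}\big(\mathbb E_{t-1}\Phi_{t+k}(a)-M(a)\big).$$
Replace $(Z_s)_{s<t}$ by an independent copy, and let $S'_{t-1}$ be the corresponding copy of $S_{t-1}$. By Lemma 1(i), this changes $\Phi_{t+k}(a)$ by at most $Cw^kX_{t+k}(S_{t-1}+S'_{t-1})$. So the $k$-th summand has norm at most $Cw^kS_{t-1}$.

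Each summand is also $C\Lambda_{t-1}$-Lipschitz in $a$. To see this, write $S_{t+k}=w^{k+1}S_{t-1}+S''$. The variable $S''$ is independent of the past, satisfies $S''\ge X_{t+k}$, and is bounded in $L^q$ uniformly in $k$. Since $\Lambda_{t+k}\le\Lambda_{t-1}+\log(1+S'')$, we get $\mathbb E_{t-1}[X_{t+k}\Lambda_{t+k}]\le C\Lambda_{t-1}$, and (4) applies.

Use the Lipschitz bound for $k<\lceil\log t/\log(1/w)\rceil$ and the geometric bound for the remaining terms. For $t\ge2$ this yields
$$\|P_{t+1}(a)\|\le CS_t,\qquad \|P_{t+1}(a)-P_{t+1}(a')\|\le C\big(\Lambda_t(\log t)\|a-a'\|+S_t/t\big). \tag{10}$$

*Step 4: the decomposition.* Since $a_t$ is determined before $Z_t$ is drawn,
$$m_t=\Phi_t(a_t)-M(a_t)+P_{t+1}(a_t)-P_t(a_t)$$
is a martingale difference, and $\|m_t\|\le CS_t$. Put $u_t=\mu_tP_t(a_t)$, so that $\|u_{t+1}\|\le C\tau_t$. By (10),
$$u_{t+1}-\mu_tP_{t+1}(a_t)=O\big(\tau_t/t+\mu_t(\log t)^2(s_{t+1}+\Delta_t)\big).$$
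This is negligible by (8), since $\mu_t\le\tau_t$. Combining it with (9) gives
$$n_t=-\mu_tm_t+(u_{t+1}-u_t)+r_t,\qquad (r_t)\text{ negligible}.$$

A martingale whose increments have summable $q$-th absolute moments, $1<q\le2$, converges almost surely [11, Theorem 2.17]. Thus $\sum t^\kappa\mu_tm_t$ and $\sum\mu_t\langle\pi(a_t),m_t\rangle$ converge. Summation by parts in the first series gives $\sum_{i\ge t}\mu_im_i=O(t^{-\kappa})$. The tail bound for $n_t$ follows.

Finally, $\sum\langle\pi(a_t),u_{t+1}-u_t\rangle$ converges by summation by parts, because $u_t\to0$ and
$$\|\pi(a_{t+1})-\pi(a_t)\|\,\|u_{t+1}\|=O\big((s_{t+1}+\Delta_t)\tau_t\big)$$
is summable. ∎

In the setting of Lemma 5, the corrected iterates $\tilde\theta_t=\theta_t+\sum_{i\ge t}n_i$ satisfy
$$\tilde\theta_{t+1}=\tilde\theta_t-\mu_tM(a_t),\qquad \tilde\theta_t-\theta_t=O(t^{-\kappa}). \tag{11}$$

### C. Main Theorem

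**Theorem 6 (Exact Rate).** Assume a) and b). Suppose that $f$ has linear growth and the noise is unbounded. Fix any tuning, take $\bar x\le x_0$ sufficiently small, and put $v_t=v(x_t)$. Thus $v_t=v(1/D_{t-1})$ for all large $t$. The following hold almost surely.

(i) The iterates are bounded, $\nabla f(\theta_t)\to0$, and
$$\frac1T\sum_{t\le T}\|\nabla f(\theta_t)-v_t\|^2=o(T^{-(1-\rho)}). \tag{12}$$

(ii) If $f$ is Morse, then $\|\nabla f(\theta_t)-v_t\|=O(\omega_t+t^{-\kappa})$, where
$$\omega_t=\max_{|i-t|\le N_t}\|v_i-v_t\|,\qquad N_t=\lfloor t^{(1+\rho)/2}\rfloor.$$

(iii) Suppose that $D_t\sim\varphi(t)$ almost surely, where $\varphi$ is deterministic and non-decreasing, with $\varphi(2t)\sim\varphi(t)$. Then, with $(\nu,A)$ from (3),
$$\frac{\varphi(T)^{2\nu}}{T}\sum_{t\le T}\|\nabla f(\theta_t)\|^2\to\|A\|^2.$$
If $f$ is also Morse, then
$$\varphi(t)^\nu\,\nabla f(\theta_t)\to A. \tag{13}$$

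The exponent in (1) thus describes the distance from the gradient to the moving target $v_t$. When $A\neq0$, that target has size of order $D_{t-1}^{-\nu}$.

*Proof.* (i) After adding a constant, assume $f(\theta)\ge c_f\|\theta\|$. Choose $\bar x$ so that $\|v(x)\|\le c_f/2$ on $[0,\bar x]$ and the factor $Cx$ in (5) is at most $h_0/2$ there. Lemma 5 applies because $D_t\to\infty$. Put
$$\pi_t=y_t-v_t,\qquad V_t=f(\theta_t)-\langle v_t,\theta_t\rangle\ge\tfrac{c_f}2\|\theta_t\|.$$
By (5), $\langle\pi_t,M(a_t)\rangle\ge\frac{h_0}2\|\pi_t\|^2$. Smoothness gives
$$V_{t+1}\le V_t+\langle\pi_t,\theta_{t+1}-\theta_t\rangle+\tfrac L2s_{t+1}^2+\|v_{t+1}-v_t\|\,\|\theta_{t+1}\|.$$
Therefore
$$V_{t+1}\le(1+\eta_t)V_t-\tfrac{h_0}2\mu_t\|\pi_t\|^2+\eta_t',$$
where
$$\eta_t=\tfrac2{c_f}\|v_{t+1}-v_t\|,\qquad \eta_t'=\langle\pi_t,n_t\rangle+\tfrac L2s_{t+1}^2+\|v_{t+1}-v_t\|s_{t+1}.$$

We have $\sum\eta_t<\infty$, since $v$ is Lipschitz and $x_t$ is monotone. The series $\sum\eta_t'$ converges by Lemma 5 with $\pi(y,x)=y-v(x)$. As in the Robbins–Siegmund argument [12], divide by the bounded non-decreasing products $\prod_{i\le t}(1+\eta_i)$ and sum. The error series still converges by Abel's test. Since $V_t\ge0$, we obtain
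$$\sup_tV_t<\infty,\qquad \sum_t\mu_t\|\pi_t\|^2<\infty.$$
So the iterates are bounded, and Kronecker's lemma gives (12).

Suppose that $\|y_t\|\ge3\eta$ infinitely often, for some $\eta>0$. Recall that $M$ is bounded and $v_t\to0$. By (11), there is $\tau>0$ such that every sufficiently late such time starts an interval on which $\|\pi_i\|\ge\eta$ and $\sum\mu_i\ge\tau$. This contradicts $\sum\mu_t\|\pi_t\|^2<\infty$. Hence $y_t\to0$.

(ii) The iterates are bounded and their increments vanish, so their limit set is connected. It consists of critical points, which are isolated. Hence $\theta_t$ converges to a critical point $\theta^*$. We do not assume that it is a minimum.

Let $Q=\nabla^2f(\theta^*)$, and let $4\sigma$ be the smallest absolute value of an eigenvalue of $h_0Q$. By the inverse function theorem, for large $t$ there are points $\theta_t^*\to\theta^*$ with $\nabla f(\theta_t^*)=v_t$.

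Fix a large $t$ and put $z_i=\tilde\theta_i-\theta_t^*$ for $|i-t|\le N_t$. Uniformly on this window, $\|z_i\|\le1$ and
$$\|y_i-v_t-Qz_i\|\le o(1)\|z_i\|+O(t^{-\kappa}).$$
By (5), (11) and $x_i\to0$, it follows that
$$\|z_{i+1}-(I-\mu_ih_0Q)z_i\|\le\sigma\mu_i(\|z_i\|+\eta),\qquad \eta=O(\omega_t+t^{-\kappa}),$$
where $\eta\ge0$ does not depend on $i$.

Let $z_i^+$ and $z_i^-$ be the norms of the projections of $z_i$ on the positive and negative spectral subspaces of $Q$. Since $\|z_i\|\le z_i^++z_i^-$,
$$z_{i+1}^+\le z_i^++\sigma\mu_i(-3z_i^++z_i^-+\eta),$$
$$z_{i+1}^-\ge z_i^-+\sigma\mu_i(3z_i^--z_i^+-\eta).$$
Thus $U_i=z_i^--z_i^+-\eta$ satisfies $U_{i+1}\ge(1+2\sigma\mu_i)U_i$.

On each half of the window, $\sum\mu_i$ has order $t^{(1-\rho)/2}$. Since $U_{t+N_t}\le1$, we get $U_i\le t^{-\kappa}$ for $t-N_t\le i\le t$. For these $i$,
$$z_{i+1}^+\le(1-2\sigma\mu_i)z_i^++\sigma\mu_i(2\eta+t^{-\kappa}).$$
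Iterating over the first half of the window gives $z_t^+\le\eta+2t^{-\kappa}$. Also $z_t^-\le z_t^++\eta+t^{-\kappa}$. The claim follows from (11) and smoothness.

(iii) The function $\varphi$ is slowly varying, so $\varphi(t)=t^{o(1)}$. By (6), $\varphi(t)^\nu v_t\to A$. The Cesàro means of a slowly varying sequence are asymptotic to the sequence itself, by Karamata's theorem. Hence
$$\varphi(T)^{2\nu}\,T^{-1}\sum_{t\le T}\|v_t\|^2\to\|A\|^2.$$
The first claim follows from (12) and Minkowski's inequality. Since $\varphi(t\pm N_t)\sim\varphi(t)$, we have $\omega_t=o(\varphi(t)^{-\nu})$, and (ii) gives (13). ∎

### D. Delaying the Order

The bias disappears if step 2 of Algorithm 1 uses $e_{t-1}^j/D_{t-1}$, starting from $\alpha_1^j=\alpha_0$. Delaying an adaptive step size is a known remedy [13], [14], and the upper bound below adapts the standard argument of [15]. We include it to complete the comparison with (1).

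**Proposition 7 (Polynomial Rate).** Use step 3 of Algorithm 1 with any orders in $[\underline\alpha,1]$, where $\underline\alpha>0$.

(i) Let $f$ satisfy a) and be bounded below. Let $g_t$ be conditionally unbiased with bounded conditional variance. If the orders are determined before $g_t$ is drawn, then (1) holds.

(ii) For each $r>1-\rho$, there is such an objective and a starting point for which, with exact gradients, every sequence of orders gives $\inf_t t^r\|\nabla f(\theta_t)\|^2>0$.

*Proof.* (i) We have $H(\alpha,s)\ge\min\{1,\delta\}$ and $H(\alpha,s)^2\le C(1+s^2)^{1-\underline\alpha}$. Jensen's inequality gives
$$\mathbb Es_{t+1}^2\le C\mu_t^2(1+\mathbb Es_t^2)^{1-\underline\alpha}.$$
So $\mathbb Es_t^2$ is bounded, and then $\mathbb Es_{t+1}^2\le C\mu_t^2$. By smoothness,
$$\mathbb Ef(\theta_{t+1})\le\mathbb Ef(\theta_t)-\min\{1,\delta\}\,\mu_t\mathbb E\|y_t\|^2+C\mu_t^2.$$
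Summing proves (1).

(ii) For $k>0$, let $f(\theta)=\theta^{-k}/k$ on $[1,\infty)$, extended to the left by its tangent line. Take $\theta_1=1$. The displacements are bounded as in (i), so $0\le\theta_{t+1}-\theta_t\le C\mu_t\theta_t^{-k-1}$. This implies $\theta_{t+1}^{k+2}-\theta_t^{k+2}\le C\mu_t$. Hence
$$f'(\theta_t)^2\ge C^{-1}t^{-(1-\rho)(2k+2)/(k+2)}.$$
Choose $k$ small enough. ∎

## V. Examples

We now return to Algorithm 1 and consider four kinds of noise. Assumptions a) and b) remain in force.

### A. Gaussian and Other Symmetric Noise

**Corollary 8 (Role of Symmetry).** Let $f$ have linear growth and let the noise be unbounded.

(i) If $Z$ is symmetric, then $T^{-1}\sum_{t\le T}\|\nabla f(\theta_t)\|^2=o(T^{-(1-\rho)})$ almost surely.

(ii) Suppose that $d=1$, $Z$ is not symmetric, $\lambda\ne0$, and $c$ lies outside the discrete set of Lemma 3(ii). Then, almost surely,
$$\liminf_{T\to\infty}\frac{(\log T)^2}T\sum_{t\le T}f'(\theta_t)^2>0.$$

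*Proof.* In (i), $v\equiv0$ by Lemma 2, so (12) is the claim. In (ii), $A\ne0$. Then (6) and Lemma 4(i) give $\liminf|v_t|\log t>0$. Apply (12) and Minkowski's inequality. ∎

Part (i) covers Gaussian noise and symmetric stable noise of index above $1/\rho$. The dichotomy is inspired by the Adam symmetry theorem for two-point laws on quadratics [7]. Here it covers every unbounded scalar law satisfying b), and non-convex objectives.

### B. Exponential Noise

**Corollary 9 (Lower Bound for Every Tuning).** Let
$$f(\theta)=\sqrt{1+\theta^2}+2\cos\theta,\qquad Z=Y-1,$$
where $Y$ is standard exponential, and suppose $f'(\theta_1)\ne0$. For every tuning, $A\ne0$, $(\log\log t)^\nu f'(\theta_t)\to A$ almost surely, and
$$\liminf_{T\to\infty}\,(\log\log T)^{2\nu}\min_{1\le s\le T}\mathbb E f'(\theta_s)^2\ \ge\ A^2.$$

*Proof.* The function $f$ has linear growth and satisfies a) with $L=G=3$. At a critical point, $|\sin\theta|<1/2$, so
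$$|2\cos\theta|>\sqrt3>(1+\theta^2)^{-3/2}.$$
Thus $f''(\theta)\ne0$, and $f$ is Morse.

The Borel–Cantelli lemma gives $\max_{s\le t}|Z_s|\sim\log t$, so $D_t\sim\log\log t$ by Lemma 4(iii). Lemma 3(i) gives $A\neq0$, and (13) gives the almost sure limit. By Fatou's lemma,
$$\liminf_{s\to\infty}(\log\log s)^{2\nu}\,\mathbb Ef'(\theta_s)^2\ge A^2.$$

It remains to check that $\mathbb Ef'(\theta_s)^2>0$ for each fixed $s\ge2$. Given the past, $\theta_s$ is a continuous, unbounded function of $Z_{s-1}\in(-1,\infty)$. The critical points of $f$ are isolated, so this function takes non-critical values on an open interval. That interval has positive probability. ∎

This problem satisfies the assumptions of [1], with noise variance 1. So (1) is false for Algorithm 1 under every tuning. Since $\nu\le2$, no fixed tuning achieves a rate faster than $(\log\log T)^{-4}$.

When $\lambda\ne0$, reaching $\mathbb Ef'(\theta_s)^2\le\eta^2$ takes at least $\exp\exp\big((|A|-o(1))/\eta\big)$ iterations as $\eta\to0$. Plain SGD satisfies (1) on the same problem.

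### C. Heavy-Tailed Noise

**Corollary 10 (Logarithmic Law and Gumbel Fluctuations).** Let $f$ be Morse with linear growth, and let $Z$ have tail index $p>1/\rho$.

(i) In any dimension and for any number of layers, almost surely,
$$\lim_{t\to\infty}(\log t)\,\nabla f(\theta_t)=-p\,\beta\,\big(\log\delta-\psi(2-\alpha_0)\big)\,b_1.$$

(ii) Suppose also that $d=1$, $\lambda b_1\ne0$, and $\mathbb P(|Z|>r)\sim Kr^{-p}$ with $K>0$. There is a constant $B$ such that
$$\frac{pA}{f'(\theta_t)}-\log t-B$$
converges in distribution to the standard Gumbel law, whose distribution function is $z\mapsto\exp(-\exp(-z))$.

*Proof.* Part (i) follows from Lemma 4(ii) and (13).

For (ii), put $Z_t^*=\max_{s\le t}|Z_s|$. Independence gives
$$\mathbb P\big(p\log Z_t^*-\log(Kt)\le z\big)=\Big(1-\frac{\exp(-z)+o(1)}t\Big)^t\to\exp(-\exp(-z)). \tag{14}$$

We next use the single-large-value argument for moving averages, as in [16]. Fix $\eta>0$ and an integer $n$. With probability $1-O(1/t)$, no two indices up to $t$ that lie within distance $n$ both have $|Z_s|>\eta t^{1/p}$. On this event, the triangle inequality in weighted Euclidean norm gives
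$$\sqrt\gamma\,(Z_t^*-G)\le\max_{s\le t}\sqrt{F_s}\le G+\eta t^{1/p}+(\sqrt\gamma+w^n)Z_t^*.$$
By (14), $t^{1/p}/Z_t^*$ is tight. Since $\eta$ and $n$ are arbitrary,
$$D_t=\chi+\log(c\sqrt\gamma Z_t^*)+o_{\mathbb P}(1). \tag{15}$$

By exchangeability,
$$\mathbb P\big(Z^*_{t+N_t}\ne Z^*_{t-N_t-1}\big)\le\frac{2N_t+1}{t+N_t}\to0.$$
Hence $D_{t+N_t}-D_{t-N_t-1}=o_{\mathbb P}(1)$. Since $v$ is Lipschitz, $\omega_t=o_{\mathbb P}((\log t)^{-2})$. Theorem 6(ii) gives
$$f'(\theta_t)=v(1/D_{t-1})+o_{\mathbb P}\big((\log t)^{-2}\big).$$

Almost surely $\sum_kw^{2k}Z_{-k}^2>0$, so $\hat e_0(y)$ is differentiable at $y=0$. The difference quotients of $\hat e_0(y)(y+Z_0)$ are bounded by $C(X_0+\Lambda_0)$. By dominated convergence, $b_1(\cdot)$ is differentiable at zero.

Equation (7) then gives $v(x)=Ax+A'x^2+o(x^2)$ for a constant $A'$. Consequently,
$$A/f'(\theta_t)=D_{t-1}-A'/A+o_{\mathbb P}(1).$$
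The claim follows from (14) and (15). ∎

### D. Bounded Noise

With bounded noise the record has a finite limit, so the bias need not vanish. The following two-point law also appears, up to scale, in [8].

**Proposition 11 (Non-Convergence).** Let $d=1$ and $\liminf_{|\theta|\to\infty}|f'(\theta)|>0$. Suppose that $\lambda\le0$, which holds whenever $\delta\le1/2$. Let $Z=8G$ with probability $1/3$ and $Z=-4G$ otherwise. There is a deterministic $\eta>0$ such that $\liminf_t|f'(\theta_t)|\ge\eta$ almost surely.

*Proof.* Put $\bar e(r)=\chi+\log(1+cr)$. Always $|g_t|\le9G$, and almost surely there are arbitrarily long runs with $|g_t|\ge7G$. Thus $1/D_t$ converges to a point of
$$\mathcal K=[1/\bar e(9G),\ 1/\bar e(7G)].$$
Apply Lemma 5 with $\bar x=2/\bar e(7G)$.

Since $\lambda\le0$ and $\psi$ is increasing, $h$ is strictly decreasing on $[0,1]$. It is constant afterwards. With $V=\gamma\sum_{k\ge1}w^{2k}Z_{-k}^2$,
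$$M(0,x)=\frac{8G}3\,\mathbb E\Big[h\Big(x\bar e\big(\sqrt{V+64\gamma G^2}\big)\Big)-h\Big(x\bar e\big(\sqrt{V+16\gamma G^2}\big)\Big)\Big].$$
For $x\in\mathcal K$ the integrand is nonpositive. It is negative on the event $V+16\gamma G^2<49G^2$, which has positive probability.

By continuity, there is a positive $\eta<\liminf_{|\theta|\to\infty}|f'(\theta)|$ such that $M(y,x)\le-\eta$ whenever $|y|\le3\eta$ and $\operatorname{dist}(x,\mathcal K)\le\eta$. By (11), for all large $t$,
$$|f'(\tilde\theta_t)|\le2\eta\quad\Longrightarrow\quad\tilde\theta_{t+1}\ge\tilde\theta_t+\eta\mu_t.$$

Suppose that $\liminf|f'(\theta_t)|<\eta$. Then $\tilde\theta_t$ has a finite limit point $\theta^*$ with $|f'(\theta^*)|<\eta$. Choose $r>0$ such that $|f'|\le2\eta$ on $[\theta^*-r,\theta^*+r]$.

At late times, $\tilde\theta_t$ moves only to the right inside this interval, and it must exit because $\sum\mu_t=\infty$. Its steps are eventually shorter than $r/2$, so after a late exit it never falls below $\theta^*+r/2$. This contradicts the choice of $\theta^*$. ∎

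For instance, the proposition applies to $f(\theta)=\sqrt{1+\theta^2}+\frac12\cos\theta$. Adding independent centered Gaussian noise of any positive variance then restores $f'(\theta_t)\to0$, by Theorem 6(i).

## VI. Conclusion and Future Work

With the moving-average Fisher matrix and under our assumptions, 2SEDFOSGD drives the gradient toward a target determined by the running maximum of the 2SED. For skewed noise, the polynomial guarantee (1) gives way to the rates $1/\log t$ and $1/\log\log t$ in our Pareto and exponential examples. One exceptional offset squares these rates. A one-step delay removes the bias.

The results are asymptotic, and $A$ is small when $\beta$ is small, so the effect need not be visible in short runs. They do not cover the autoregressive experiments of [1], whose gradient noise depends on both the state and the past data. Exact laws for such noise, and for trace-normalized Fisher matrices, remain open.
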